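# OPTIMALITY OF (s, S) POLICIES UNDER VEINOTT'S CONDITIONS: A PROOF FROM BASE STOCK COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veinott [7] proved that an (s, S) policy is optimal in a finite horizon nonstationary inventory model, and bounded its parameters. His principal hypotheses are that the one period costs are continuous and quasiconvex, that stock carried over from one period's minimizer never exceeds the next period's minimizer, and that discounted setup costs do not increase. We give a shorter proof of this theorem, with the same hypotheses and all of the bounds. The idea is that, with properly chosen parameters, an (s, S) policy costs exactly as much as the policy that orders only up to s and pays no setup charges. The latter cost is an explicit sum whose continuity and monotonicity can be read off term by term. Starting from this sum removes the need to study the dynamic programming equation or its solution.

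## 1. The model and the hypotheses.

A single product is stocked in periods $1,\dots,n$. The demands $D_i$ are independent, and $D_i\ge\eta_i$ for given constants $\eta_i$. In period $i$ the stock on hand and on order is raised from $x_i$ to a level $y_i\ge x_i$. The next period starts with $x_{i+1}=v_i(y_i,D_i)$, where $v_i$ is a Borel function. A policy $Y$ selects each $y_i$ as a Borel function of the history $H_i$, which consists of $x_i$ and all earlier levels and demands.

Period $i$ costs $K_i\delta(y_i-x_i)+G_i(y_i)$. Here $K_i\ge0$ is the setup charge, and $\delta(z)$ is $1$ for $z>0$ and $0$ for $z=0$. This is the form in which the theorem of [7] is stated: linear purchase costs, holding and shortage costs, salvage values and a delivery lag are all contained in the real valued functions $G_i$.

Let $\alpha_i\ge0$ be the discount factors, and put $\beta_{ii}=1$ and $\beta_{ij}=\alpha_i\cdots\alpha_{j-1}$ for $j>i$. A policy is *optimal* if, for every $i$ and $H_i$, it minimizes

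$$
f_i(Y\mid H_i)=E\Big[\sum_{j=i}^n\beta_{ij}\{K_j\delta(y_j-x_j)+G_j(y_j)\}\Bigm| H_i\Big].\tag{1}
$$

Discounting to period 1, as in [7], merely multiplies (1) by a nonnegative constant.

Put $K_{n+1}=0$. Veinott's first six hypotheses are that, for each $i$,

(i) $G_i$ is continuous, and so is $v_i(\cdot,t)$ for every $t\ge\eta_i$;

(ii) $\liminf_{y\to\infty}G_i(y)>\inf G_i+\alpha_iK_{i+1}$;

(iii) $\liminf_{y\to-\infty}G_i(y)>\inf G_i+K_i$;

(iv) $G_i$ is quasiconvex, that is, $-G_i$ is unimodal;

(v) $v_i(\cdot,t)$ is nondecreasing for every $t\ge\eta_i$, and $\sup_{t\ge\eta_i}v_i(y,t)<\infty$ for every $y$;

(vi) $\alpha_iK_{i+1}\le K_i$.

By (i)–(iii), $G_i$ has a minimizer $\underline S_i$. In particular (1) is well defined, though possibly $+\infty$. By (iv), $G_i$ is nonincreasing to the left of $\underline S_i$ and nondecreasing to the right. By (i)–(iii) and (vi) we can fix numbers $\underline s_i\le\bar s_i\le\underline S_i\le\bar S_i$ with

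$$
\begin{aligned}
G_i(\underline s_i)-G_i(\underline S_i)&=K_i,\\
G_i(\bar s_i)-G_i(\underline S_i)&=K_i-\alpha_iK_{i+1},\\
G_i(\bar S_i)-G_i(\underline S_i)&=\alpha_iK_{i+1}.
\end{aligned}\tag{2}
$$

If they are not unique, any choice will do. The last hypothesis is

(vii) $v_i(\underline S_i,t)\le\underline S_{i+1}$ whenever $i<n$ and $t\ge\eta_i$.

## 2. Optimality of an (s, S) policy.

The $(s,S)$ policy with parameters $s_i\le S_i$ takes $y_i=S_i$ when $x_i<s_i$, and $y_i=x_i$ otherwise. Our aim is Theorem 1 of [7], which says that under (i)–(vii) some such policy is optimal and satisfies, for all $i$,

$$
\underline s_i\le s_i\le\bar s_i\le\underline S_i\le S_i\le\bar S_i,\tag{3}
$$

$$
G_i(s_i)\ge G_i(S_i)+K_i-\alpha_iK_{i+1}.\tag{4}
$$

For convex costs, Scarf [4] proved $(s,S)$ optimality by showing that the dynamic programming recursion preserves $K$-convexity. That property can fail under (i)–(vii). Veinott instead established three other facts about the value function:

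- It never falls by more than $K_i$ as the stock increases (his Lemma 1).
- It is nonincreasing up to $\underline S_i$ (his Lemma 2, an induction on two inequalities through the minimization).
- It is continuous (his step (e), another induction, which relies on the form of the optimal policy and on Lemma 1).

A textbook account is in [6]. In their treatment of the stationary case, Feinberg and Liang [2, §3] retain both lemmas and obtain lower semicontinuity from a general theorem on Markov decision processes. Schäl [5] gives more general sufficient conditions, and Huh and Janakiraman [3] treat models with pricing.

The proof below starts from a different object. It is a familiar outcome of the classical proofs that the value function equals the cost after ordering, evaluated at $\max(x,s_i)$; see (12) and (15) of [7]. When this identity is iterated to the end of the horizon, every setup charge and every minimization disappears, and what remains is the cost of a base stock policy. We take that cost as a definition. Continuity and monotonicity then hold along each demand path, before anything is known about optimality. No counterpart of the first fact needs separate proof, because it is contained in the optimality inequality for the following period.

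We know of no earlier proof of the theorem that proceeds in this way, but several ingredients are borrowed. The inequality (9) and the monotonicity in our lemma correspond to (9) and (10) of [7], and the estimates that locate $S_i$ and $s_i$ in steps (a) and (b) are Veinott's. He also sketches comparisons of policies as an alternative route to his lemmas. Constructing a candidate cost and then verifying it is the method of Zheng [8] and Benkherouf [1] for stationary infinite horizon models. None of these results is assumed below.

Write $x\vee s=\max(x,s)$. Given levels $s_{i+1},\dots,s_n$, start from the stock $y$ after ordering in period $i$, and in each later period $j$ order just enough to have at least $s_j$. The successive levels, and their cost without setup charges, are

$$
z_i=y,\qquad z_{j+1}=v_j(z_j,D_j)\vee s_{j+1},\qquad B_i(y)=E\sum_{j=i}^n\beta_{ij}G_j(z_j).\tag{5}
$$

Note that $B_i$ does not involve $s_i$.

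**LEMMA.** *Suppose* (i)–(vii) *hold and $s_j\le\underline S_j$ for $i<j\le n$. Then $B_i$ is finite and continuous, and both $B_i$ and $B_i-G_i$ are nonincreasing on $(-\infty,\underline S_i]$.*

*Proof.* For fixed demands, each $z_j$ is a continuous nondecreasing function of $y$, being a composition of such functions. As $y$ ranges over a bounded interval, each $z_j$ with $j>i$ stays between $s_j$ and a constant independent of the demands, by (v). Bounded convergence gives the first assertion. If $y\le\underline S_i$, then $z_j\le\underline S_j$ for all $j$, by (v), (vii) and $s_j\le\underline S_j$. Hence every term $G_j(z_j)$ in (5) is nonincreasing in $y$ on $(-\infty,\underline S_i]$. ∎

Put $B_{n+1}\equiv0$ and $s_{n+1}=0$. Conditioning on $D_i$ in (5) gives

$$
B_i(y)=G_i(y)+\alpha_iE\,B_{i+1}\big(v_i(y,D_i)\vee s_{i+1}\big).\tag{6}
$$

**THEOREM** (Veinott). *Under* (i)–(vii), *some $(s,S)$ policy whose parameters satisfy* (3) *and* (4) *is optimal.*

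*Proof.* For $i=n,\dots,1$ in turn we choose $s_i,S_i$ satisfying (3), (4) and

$$
B_i(s_i)=K_i+B_i(S_i),\tag{7}
$$

$$
B_i(x\vee s_i)\le K_i\delta(y-x)+B_i(y)\qquad(x\le y).\tag{8}
$$

Inequality (8) is trivial for $n+1$. Suppose the choices for periods after $i$ have been made, so that the lemma applies to $B_i$. Drop the subscript $i$ and write $L=\alpha_iK_{i+1}$. For $x\le y$, apply (8) for period $i+1$ to the two points $v(x,D)\vee s_{i+1}\le v(y,D)\vee s_{i+1}$. By (6) this yields

$$
B(x)-B(y)\le G(x)-G(y)+L\qquad(x\le y).\tag{9}
$$

(a) *Choice of $S$.* We have $B(y)\ge B(\underline S)$ for $y\le\underline S$ by the lemma. The same holds for $y\ge\bar S$ by (9), since there $G(y)\ge G(\underline S)+L$. So the continuous function $B$ attains its global minimum at some $S\in[\underline S,\bar S]$.

(b) *Choice of $s$.* For $x\le\underline S$, the lemma, (a) and (9) give in turn

$$
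G(x)-G(\underline S)\le B(x)-B(\underline S)\le B(x)-B(S)\le G(x)-G(S)+L.
$$

By (2), the first member equals $K$ at $x=\underline s$, and the last is at most $K$ at $x=\bar s$. By continuity, $B(s)-B(S)=K$ for some $s\in[\underline s,\bar s]$. This proves (3) and (7), and the last inequality at $x=s$ is (4).

(c) *Proof of* (8). If $y=x$, (8) holds because $B$ is nonincreasing up to $s$. Let $y>x$. If $x\le\underline S$, then

$$
B(x\vee s)\le B(s)=K+B(S)\le K+B(y).
$$

If $x>\underline S$, then $x\vee s=x$ and $G(x)\le G(y)$, so (9) and (vi) give $B(x)\le K+B(y)$. This completes the construction.

(d) *Optimality.* It remains to add up (8) over the periods. Let $Y$ be any policy, and suppose $f_{i+1}(Y\mid H_{i+1})\ge B_{i+1}(x_{i+1}\vee s_{i+1})$ for all histories. For $i=n$ both sides are zero. Since $D_i$ is independent of $H_i$, we get from (1), (6) and (8)

$$
f_i(Y\mid H_i)\ge K_i\delta(y_i-x_i)+B_i(y_i)\ge B_i(x_i\vee s_i).\tag{10}
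$$

Thus (10) holds for all $i$. The decisions of the $(s,S)$ policy give equality in (8): by (7) when $x_i<s_i$, and trivially when $x_i\ge s_i$. For that policy the same computation therefore holds with equality throughout, and so it is optimal. ∎

## 3. Consequences and scope.

The equality case of (10) is the identity announced in the abstract.

**COROLLARY 1.** *Assume* (i)–(vii), *and let $s_1,\dots,s_n$ be the reorder points constructed above. From any stock level in any period, the minimal cost* (1) *equals the cost of the base stock policy with levels $s_j$ when all setup charges are waived.*

This is a finite horizon analogue of the known relation, in stationary models, between the minimal average cost and the one period cost at the reorder point; see Zheng and Federgruen [9].

The construction also gives Corollary 1 of [7] under the present hypotheses.

**COROLLARY 2** (Veinott). *Assume* (i)–(vii). *If $k<n$ and $v_k(\bar S_k,t)\le\underline s_{k+1}$ for all $t\ge\eta_k$, then one may take $(s_k,S_k)=(\underline s_k,\underline S_k)$ in the theorem.*

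*Proof.* For $y\le\bar S_k$ we have $v_k(y,D_k)\vee s_{k+1}=s_{k+1}$, so $B_k-G_k$ is constant there by (6). Hence $\underline S_k$ is a permissible choice in (a), and then $\underline s_k$ is one in (b). ∎

*Vector demands.* The demands entered the proof only through the random maps $v_i(\cdot,D_i)$. The proof therefore applies unchanged to the random vectors of [7, footnote 1], with "$t\ge\eta_i$" read as "$t$ is a possible value of $D_i$."

*Other models.* As in Theorem 1 of [7], the horizon here is finite and the stock levels range over the real line. The variants with an infinite horizon or with restricted stock levels, outlined in [7, §4], are not treated.
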